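# Extensible Simultaneous Estimation: Smooth Estimators Save at Most a Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buescher and Kumar showed that a smooth estimator can sometimes estimate the errors of all hypotheses in a class, from one sample, when the empirical estimator cannot do so at any sample size. The empirical estimator has a second virtue, however: it is valid for any one hypothesis fixed in advance, inside the class or not. We call a simultaneous estimator with this property "extensible," and we ask how much an extensible smooth estimator can gain.

The answer is a square root of the sample size. Suppose that hypotheses take $K$ values, and that an extensible estimator, which sees them only at the sample points, attains accuracy $\epsilon$ and confidence $1-\delta$ from $k$ noise-free examples, where $1\le\ln(1/\delta)\le\epsilon k$. Then the empirical estimator attains expected accuracy $3\epsilon$ from $O\big((k\ln K)^2/(\epsilon\ln(1/\delta))\big)$ examples. This holds for each distribution and class separately, even if the competing estimator knows both. The bound is sharp in all four parameters. With noisy labels, it holds for the empirical estimate averaged over the noise. We deduce a characterization of the problems that have an extensible smooth estimator, and we give a canonical such estimator.

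# 1 Introduction

A test sample is often asked to do two jobs. It is used to score every member of a large library of predictors, so that the best can be selected. It is also used to score a newcomer that was designed without reference to the sample or the library. Counting mistakes always does the second job, but it does the first only when the library is not too rich. More elaborate scoring rules can handle richer libraries. This paper determines how much richer the library can be if the rule must remain correct for the newcomer.

## 1.1 Smooth Simultaneous Estimation

Let $\mathcal P$ be a family of distributions of labeled points, and let $\mathcal H$ be a class of hypotheses. A *simultaneous estimator* approximates the errors of all members of $\mathcal H$ from a single sample. The conditions under which the empirical estimator, $f_{\rm emp}$, does this are classical ([2], [3], [4]). In the distribution-free case, the optimal rate is now known at the optimal scale ([5]).

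Buescher and Kumar ([1]) considered all *smooth* estimators, namely those that give nearly equal estimates to hypotheses that nearly agree on the sample. They constructed a canonical estimator that succeeds whenever any smooth estimator does, and they exhibited a class on which it succeeds while $f_{\rm emp}$ fails. More recent work relates estimation by arbitrary rules to density estimation ([6]), compares such rules with $f_{\rm emp}$ on binary sequences ([7], [8]), and constructs them on product spaces ([9]). No function of the sample size bounds the advantage over $f_{\rm emp}$ in general.

## 1.2 One More Hypothesis

The canonical estimator obtains its advantage by assuming that the hypothesis being scored belongs to $\mathcal H$. We call an estimator *extensible* if it simultaneously estimates $\mathcal H\cup\{g\}$ for every fixed function $g$. The requirement appears mild, since estimating the error of one function is easy. In particular, any general-purpose mean estimator that is not told $\mathcal H$ is extensible on every class that it simultaneously estimates. Can an extensible smooth estimator outperform $f_{\rm emp}$, and by how much?

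The closest earlier results are Talagrand's characterization of Glivenko–Cantelli classes ([3]) and the nonfalsifiability theorems of Vapnik and Chervonenkis ([2]; [4, Chapter 3]). They show that, when uniform convergence fails under one distribution, the class shatters almost every sample on some fixed region. For a single distribution, the qualitative part of our answer is close to these theorems. They are limit statements, however. They do not compare sample sizes, and they say nothing about a finite class, or about a family of distributions each of which has uniform convergence.

## 1.3 Contributions and Organization of this Paper

Our main result, Theorem 4.1, is a finite-sample statement. If $f_{\rm emp}$ is unreliable on $m$ noise-free examples, then there is a *fixed* function that, on about $\sqrt m$ random points, is interpolated by members of $\mathcal H$ whose errors differ from its own. It follows that an extensible estimator that sees hypotheses only on the sample saves at most a square root. Theorem 4.2 shows that this saving occurs. It matches the upper bound, up to a constant factor, in the sample size, accuracy, confidence, and number of hypothesis values.

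The proof uses the principle that conditioning on random observations makes further observations nearly independent. This principle is due to Montanari ([10]) and Raghavendra and Tan ([11]); see also the de Finetti theorems of [12]. We combine a weighted form of it with a packing argument patterned on Haussler's ([13]) and with chaining ([14]). The container lemmas of Campos and Samotij ([15]) are combinatorial relatives of our argument, and they too incur a square. Polynomial comparisons between other pairs of sampling tasks appear in [16] and [17].

Section 2 fixes notation, and Section 3 defines extensibility and gives examples. Section 4 presents the upper and lower bounds. Section 5 characterizes extensible smooth estimability for arbitrary families of distributions. The longer proofs are in the Appendix.

# 2 Simultaneous Estimation of Errors

Labeled points $(x,y)\in X\times Y$ are drawn independently from a distribution $P$, whose marginal on $X$ is $Q$. We write $\vec s=(\vec x,\vec y)$ for a labeled sample. Let $\mathcal H^*$ be the set of all measurable functions from $X$ to a set $Z$, and let $L:Z\times Y\to[0,1]$ be a measurable loss criterion. The error of $h\in\mathcal H^*$ is
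$$\mathrm{err}(P,h):=E_PL(h(x),y).$$
We omit $P$ when it is fixed. To avoid questions of measurability, we take $X$ and $Y$ to be standard Borel spaces and $\mathcal H\subseteq\mathcal H^*$ to be countable.

Given a pseudometric $d$ on $Z$ with measurable balls, set
$$\rho_{\vec x}(h,h'):=\frac1m\sum_{i=1}^m d(h(x_i),h'(x_i)),\qquad f_{\rm emp}[\vec s,h]:=\frac1m\sum_{i=1}^mL(h(x_i),y_i).$$

**Definition 2.1** ([1])**.** *An estimator $f$* simultaneously estimates *$(\mathcal P,\mathcal H)$ if*
$$\sup_{h\in\mathcal H}|f[\vec s,h]-\mathrm{err}(P,h)|\to0$$
*in probability, uniformly in $P\in\mathcal P$. It is* smooth *if, for each $\theta>0$, there are numbers $\sigma(\theta,m)>0$ such that the event*
$$\exists\,h,h'\in\mathcal H:\quad \rho_{\vec x}(h,h')<\sigma(\theta,m),\quad |f[\vec s,h]-f[\vec s,h']|>\theta$$
*has probability tending to zero, uniformly in $P\in\mathcal P$.*

We call an estimator *sample-based* if it depends on $h$ only through $h(\vec x)$. When $Z$ is finite and $d$ is a metric, this is the exact, finite-sample form of smoothness. In the *noise-free* case, $y=c(x)$ for some function $c$. In the *0/1-valued* case, $Y=Z=\{0,1\}$ and $L(z,y)=|z-y|$.

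To handle noisy labels, fix a regular conditional distribution of $y$ given $x$, and define
$$\ell(x,z):=E_P[L(z,y)\mid x],\qquad \ell_h(x):=\ell(x,h(x)).$$
We write $Q\phi$ for the mean of a function $\phi$, $Q_m\phi$ for its average over $m$ sample points, and $\|\phi\|$ for its norm in $L^2(Q)$. Then $\mathrm{err}(h)=Q\ell_h$, and $Q_m\ell_h=E[f_{\rm emp}[\vec s,h]\mid\vec x]$. Our benchmark is
$$\Delta(m,P,\mathcal H):=E\sup_{h\in\mathcal H}|Q_m\ell_h-Q\ell_h|.$$
In the noise-free case, $\Delta$ is exactly the expected worst-case deviation of $f_{\rm emp}$.

# 3 Extensible Estimators

**Definition 3.1.** *An estimator defined on $\mathcal H^*$ is an* extensible smooth estimator *for $(\mathcal P,\mathcal H)$ if it is a smooth simultaneous estimator for $(\mathcal P,\mathcal H\cup\{g\})$ uniformly in $g\in\mathcal H^*$. That is, both limits in Definition 2.1 are uniform in $g$, and $\sigma(\theta,m)$ does not depend on $g$.*

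**Example 3.1.** One function can destroy smooth estimability.

Take the 0/1-valued problem of [1, Example 5.2]. Here $Q$ is uniform on $[0,1)$, $c\equiv0$, and $h_i(x)$ is the $i$th binary digit of $x$. Every $h_i$ has error $1/2$, so a constant estimator succeeds. The function $g\equiv1$ has error $1$, and almost every sample has some $h_i$ that agrees with $g$ on all of it. Hence there is no extensible smooth estimator. □

**Example 3.2.** An extensible estimator can save a square root.

In the 0/1-valued case, let $Q$ be uniform on $\{1,\dots,N\}\times\{0,1\}$, let $c(j,u)=u$, and let $\mathcal H$ consist of the functions that ignore $u$. Every member has error $1/2$, but $f_{\rm emp}$ needs on the order of $N/\epsilon^2$ points to attain accuracy $\epsilon$.

Consider the rule that reports $1/2$ unless the hypothesis is seen to differ on two sample points $(j,0)$ and $(j,1)$, in which case it reports the empirical error. It is exact on $\mathcal H$. If $|\mathrm{err}(g)-1/2|>\epsilon$, then $g$ differs on more than $2\epsilon N$ such pairs, and one of them is likely to appear among $O(\sqrt{N/\epsilon})$ points when $N\ge1/\epsilon$. Thus $O(\sqrt{N/\epsilon}+1/\epsilon^2)$ points suffice. The details are in the proof of Theorem 4.2.

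A rule that could evaluate hypotheses off the sample would average the loss over $(j,0)$ and $(j,1)$ for each observed $j$. It would need only $O(1/\epsilon^2)$ points. The restriction to sample-based rules in Section 4 is therefore necessary. □

**Example 3.3.** Label noise must be averaged out.

In the 0/1-valued case, let $y$ be a fair bit independent of $x$. The constant $1/2$ is exact on all of $\mathcal H^*$, while $f_{\rm emp}$ fails on any sufficiently rich class. Here $\Delta=0$. □

# 4 The Number of Samples Saved

Throughout this section, $P$ is a single distribution and $|Z|\le K$, where $K\ge2$.

## 4.1 Extensible Coverings

A sample-based estimator cannot distinguish two hypotheses that agree on the sample. This leads to a variant of the empirical covering condition of [1].

**Definition 4.1.** *The pair $(P,\mathcal H)$ is* $(k,\epsilon,\delta)$-extensibly covered *if, for every $g\in\mathcal H^*$,*
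$$Q^k\big[\exists\,h\in\mathcal H:\ h(\vec x)=g(\vec x),\ |\mathrm{err}(h)-\mathrm{err}(g)|>\epsilon\big]\le\delta. \tag{1}$$

Uniform convergence implies (1). Indeed, if $h(\vec x)=g(\vec x)$, then $Q_k\ell_h=Q_k\ell_g$. The inequalities of McDiarmid and Hoeffding ([18]) therefore give (1) with
$$\epsilon=\Delta(k,P,\mathcal H)+\sqrt{2\ln(3/\delta)/k}. \tag{2}$$
The converse is less evident. Condition (1) concerns only exact agreement with a function chosen before sampling, whereas uniform convergence concerns every pattern that $\mathcal H$ can produce after sampling.

## 4.2 An Upper Bound

**Theorem 4.1.** *For each $\gamma\in(0,1]$ there is a constant $C(\gamma)$ with the following property. Suppose that $(P,\mathcal H)$ is $(k,\epsilon,\delta)$-extensibly covered, where $0<\epsilon\le1$ and $1\le\ln(1/\delta)\le\epsilon k$. Then*
$$\Delta(m,P,\mathcal H)\le(1+\gamma)\epsilon\qquad\text{for all}\qquad m\ge C(\gamma)\,\frac{(k\ln K)^2}{\epsilon\ln(1/\delta)}. \tag{3}$$

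**Proof:** See the Appendix.

The condition $\ln(1/\delta)\le\epsilon k$ can always be met by increasing $k$. The factor $1+\gamma$ cannot be replaced by a constant below $1$, since (2) would then force $\Delta\to0$ for every class.

The idea of the proof is as follows. We select a hypothesis $h$ that deviates on a large sample, and we reveal its values at a number of points. A further value of $h$ carries at most $\ln K$ units of information. Hence, for some number of revealed points of order at most $k^2\ln K$, the next $k$ values are nearly independent. Independent values can be imitated by a function chosen in advance, which contradicts (1). The main difficulty is that revealing values of $h$ also biases the locations of the remaining sample points. We control this bias by first dividing $\mathcal H$ into cells of radius $O(\sqrt\epsilon)$.

**Corollary 4.1.** *Let $0<\epsilon\le1/2$ and $1\le\ln(1/\delta)\le\epsilon k$. Suppose that, for each $g\in\mathcal H^*$, some sample-based estimator $f$ satisfies*
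$$P^k\Big[\sup_{h\in\mathcal H\cup\{g\}}|f[\vec s,h]-\mathrm{err}(h)|>\epsilon\Big]\le\delta. \tag{4}$$
*The estimator may depend on $P$, $\mathcal H$, and $g$. Then $\Delta(m,P,\mathcal H)\le3\epsilon$ for all $m\ge C(k\ln K)^2/(\epsilon\ln(1/\delta))$, where $C$ is an absolute constant.*

**Proof:** If $h(\vec x)=g(\vec x)$, then $h$ and $g$ receive the same estimate. Outside the event in (4), their errors thus differ by at most $2\epsilon$. Apply Theorem 4.1 with accuracy $2\epsilon$ and $\gamma=1/2$. □

The same argument applies to a smooth estimator whose estimates for agreeing hypotheses differ by at most $\theta$, with $2\epsilon+\theta$ in place of $2\epsilon$.

## 4.3 A Matching Lower Bound

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $K=2^r$ with $r\ge1$, and let $0<\epsilon<1/24$, $\ln(1/\delta)\ge1$, and $k\ge192\ln(1/\delta)/\epsilon$. There is a noise-free problem with $|Z|=K$ such that:*

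*(i) $(P,\mathcal H)$ is $(k,\epsilon,\delta)$-extensibly covered.*

*(ii) If also $k\ge2\ln(1/\delta)/\epsilon^2$, then one sample-based estimator satisfies (4) for every $g$.*

*(iii) $\Delta(m,P,\mathcal H)>3\epsilon$ for all $m\le c_0(k\ln K)^2/(\epsilon\ln(1/\delta))$.*

*For $K=2$, the problem can be taken to be 0/1-valued.*

**Proof:** See the Appendix.

The quantity that is squared is therefore $k\log_2K$, the number of bits that the estimator reads from a hypothesis. To obtain both powers of $\ln K$, we replace each bit of Example 3.2 by an $r\times r$ matrix. The rows of this matrix are checked against its products with random vectors, in the manner of Freivalds ([19]).

# 5 Extensible Smooth Estimation

We now allow an arbitrary family $\mathcal P$ and an infinite range $Z$.

**Assumption 5.1.** *$Z$ is totally bounded under $d$, and there is $D<\infty$ such that $|L(z,y)-L(z',y)|\le D\,d(z,z')$ for all $z,z',y$.*

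## 5.1 A Canonical Extensible Estimator

We modify the estimator of [1] so that it reverts to the empirical error when a hypothesis does not resemble any member of $\mathcal H$.

**Procedure 5.1.** *Fix positive numbers $\tau_n$ decreasing to zero. By total boundedness, for any $n$ points, $\mathcal H$ contains a $(\tau_n/n)$-cover of itself in the empirical distance, with size at most some $H(n)<\infty$ ([1, Lemma 5.2]). Choose $n=n(m)\to\infty$ so slowly that $\ln(H(n)+1)/(m-n)\to0$.*

1. *Split the sample into parts $\vec s\,'$ and $\vec s\,''$ of lengths $n$ and $m-n$. Form such a cover from $\vec x\,'$.*
2. *For $g\in\mathcal H^*$, let $a(g)$ be the first cover element $h$ with $\rho_{\vec x'}(g,h)<\tau_n/n$. If there is none, let $a(g)=g$.*
3. *Report $f_{\rm ext}[\vec s,g]:=f_{\rm emp}[\vec s\,'',a(g)]$.*

This procedure uses no knowledge of $\mathcal P$.

## 5.2 Characterizing Extensible Smooth Estimation

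**Theorem 5.1.** *Under Assumption 5.1, the following are equivalent.*

*(i) $(\mathcal P,\mathcal H)$ has an extensible smooth estimator.*

*(ii) For all $\epsilon,\delta>0$, there are $k$ and $\tau>0$ such that, for all $P\in\mathcal P$ and $g\in\mathcal H^*$,*
$$Q^k\big[\exists\,h,h'\in\mathcal H\cup\{g\}:\ \rho_{\vec x}(h,h')<\tau/k,\ |\mathrm{err}(h)-\mathrm{err}(h')|>\epsilon\big]\le\delta.$$

*(iii) $\sup_{P\in\mathcal P}\Delta(m,P,\mathcal H)\to0$.*

*(iv) $f_{\rm ext}$ is an extensible smooth estimator for $(\mathcal P,\mathcal H)$.*

*In the noise-free case, these conditions hold if and only if $f_{\rm emp}$ simultaneously estimates $(\mathcal P,\mathcal H)$.*

**Proof:** See the Appendix.

Thus Example 3.1 is typical. In every noise-free problem where a smooth estimator succeeds and $f_{\rm emp}$ fails, that estimator is not extensible.

# 6 Concluding Remarks

A smooth estimator that is responsible only for $\mathcal H$ can have an unlimited advantage over the empirical estimator. Making it responsible for one more hypothesis limits the advantage to a square root of the sample size, apart from the averaging of label noise. We have determined the largest possible advantage up to a constant factor when $Z$ is finite. For infinite $Z$, the proof of Theorem 5.1 gives bounds by quantization, which we do not claim are sharp. We have also made no attempt to optimize $C(\gamma)$.

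# Appendix

**Proof of Theorem 4.1** Put
$$\eta=\gamma/11,\qquad b=\ln(1/\delta),\qquad \beta=\eta^2b/6,\qquad n=4k,\qquad V=(k\ln K)^2/b.$$
The letter $C$ denotes constants that depend only on $\gamma$. We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

If the event in (1) occurs on $jk$ points, it occurs on each of $j$ independent blocks. We may therefore replace $(k,b)$ by $(jk,jb)$, which multiplies $V$ by $j$. Choosing $j$ in terms of $\gamma$, we assume that $\beta\ge100$. Since $1\le b\le\epsilon k$,
$$\epsilon V\ge k\ln^2K\ge(\ln2)^2/\epsilon. \tag{5}$$

A *slice* is a subset $\mathcal A\subseteq\mathcal H$ whose errors lie in an interval of length $\eta\epsilon$. An *entry* is either a pair $(x,z)$ or a blank. A list of entries is *matched* by $\mathcal A$ if some $h\in\mathcal A$ satisfies $h(x)=z$ for every pair in the list.

Let $\mu$ be a distribution on entries whose restriction to pairs has the form $p(x,z)Q(dx)$. Put $p(x)=\sum_zp(x,z)$. For a hypothesis $h'$, define the *gains*
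$$G_\pm(\mu,h'):=\int\sum_z\frac{p(x,z)}{\max\{1,p(x)\}}\,\big(\ell(x,z)-\ell_{h'}(x)\big)_\pm\,Q(dx),$$
where $(\cdot)_\pm$ are the positive and negative parts. Let $G=\max\{G_+,G_-\}$.

We need four lemmas. The first extends (1) from fixed functions to independent random entries.

**Lemma A.1.** *Let $\mathcal A$ be a slice, let $h'\in\mathcal A$, and suppose that $G(\mu,h')\ge(1+4\eta)\epsilon$. Draw $n$ entries from $\mu$ and $n$ entries $(x,h'(x))$ with $x\sim Q$, all independently. The resulting list is matched by $\mathcal A$ with probability at most $e^{-\beta}$.*

**Proof:** Replacing $\ell$ by $1-\ell$ if necessary, write $G_+=(1+4\eta)\xi$ with $\xi\ge\epsilon$. Put $u(x,z)=\ell(x,z)-\ell_{h'}(x)$ and
$$\alpha(x,z)=\frac{p(x,z)\,1[u(x,z)>0]}{\max\{1,p(x)\}},\qquad \kappa(x,z)=\alpha(x,z)+\Big(1-\sum_{z'}\alpha(x,z')\Big)1[z=h'(x)].$$
Then $\kappa$ is a probability kernel. On its support $0\le u\le1$, and the mean of $u$ under $Q\kappa:=Q(dx)\kappa(x,z)$ is $G_+$.

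For each $i\le n$, toss a fair coin. On heads, examine the $i$th draw from $\mu$; if it is a pair $(x,z)$, keep it with probability $\alpha(x,z)/p(x,z)$. On tails, keep the $i$th entry $(x,h'(x))$ with probability $1-\sum_z\alpha(x,z)$. Each index yields a kept entry with probability $1/2$, and the kept entries are independent draws from $Q\kappa$. Fewer than $k$ are kept with probability at most $e^{-k/2}$. It remains to bound the probability that $k$ independent draws from $Q\kappa$ are matched.

Choose a measurable map $\psi$ such that $\psi(x,U)$ has law $\kappa(x,\cdot)$ for uniform $U$ and always lies in the support of that law. Take a finite partition of $X$, and give each part an independent uniform variable. Set $g(x)=\psi(x,U)$, where $U$ belongs to the part containing $x$. Draw $x_1,\dots,x_k$ from $Q$, independently of $g$. Put $z_i=g(x_i)$ if $x_i$ is the first sample point in its part, and otherwise draw $z_i$ afresh from $\kappa(x_i,\cdot)$. The pairs $(x_i,z_i)$ are independent with law $Q\kappa$.

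Since $X$ is standard Borel, refining the partition makes the probability that two *distinct* sample points share a part arbitrarily small. Outside that event, a matched list has $z_i=g(x_i)$ for all $i$. One of the following must then occur.

(a) $\sum_iu(x_i,z_i)\le(1+2\eta)\xi k$. By Chernoff's bound, this has probability at most $e^{-\eta^2\epsilon k}$.

(b) $\mathrm{err}(g)-\mathrm{err}(h')\le(1+\eta)\xi$, while $\sum_iu(x_i,g(x_i))>(1+2\eta)\xi k$. By Chernoff's bound conditional on $g$, this has probability at most $e^{-\eta^2\epsilon k/3}$.

(c) $\mathrm{err}(g)-\mathrm{err}(h')>(1+\eta)\xi$, and some $h\in\mathcal A$ agrees with $g$ on the sample. Since $\mathcal A$ is a slice, $\mathrm{err}(g)-\mathrm{err}(h)>\epsilon$. By (1), this has probability at most $e^{-b}$.

Because $b\le\epsilon k$, the four probabilities sum to at most $4e^{-2\beta}\le e^{-\beta}$. □

The next lemma says that entries that come from an actual hypothesis, and have a large gain, must be far from independent.

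**Lemma A.2.** *Let $h$ be a random member of a slice $\mathcal A$, and let $F$ be a random variable. Let $\omega_1,\dots,\omega_n$ be random entries, each blank or on the graph of $h$, with a common conditional law $\mu_F$ given $F$. Let $T=(x_i',h(x_i'))_{i\le n}$, where the $x_i'$ are independent draws from $Q$, independent of $(h,F,\omega_1,\dots,\omega_n)$. If $G(\mu_F,h)\ge(1+4\eta)\epsilon$ with probability at least $1/64$, then*
$$\sum_{i=1}^nI(\omega_i;T,\omega_1,\dots,\omega_{i-1}\mid F)\ge\beta/128. \tag{6}$$

**Proof:** Draw $h'$ from the conditional law of $h$ given $(F,T)$, conditionally independently of $\vec\omega$. Let $\Lambda$ be the law of $(F,T,h',\vec\omega)$. Let $\Lambda'$ be the law obtained by replacing the $\omega_i$ with conditionally independent draws from $\mu_F$. By the chain rule, the sum in (6) equals $\mathrm{KL}(\Lambda\|\Lambda')$.

Let $B$ be the event that $(T,\vec\omega)$ is matched by $\mathcal A$ and $G(\mu_F,h')\ge(1+4\eta)\epsilon$. Under both laws, $(F,T,h')$ is distributed as $(F,T,h)$. Under $\Lambda$ the list is always matched, so $\Lambda(B)\ge1/64$. Under $\Lambda'$, conditionally on $(F,h')$, the list is distributed as in Lemma A.1, so $\Lambda'(B)\le e^{-\beta}$. By data processing,
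$$\mathrm{KL}(\Lambda\|\Lambda')\ge\Lambda(B)\ln\frac1{\Lambda'(B)}-\ln2\ge\frac\beta{64}-\ln2\ge\frac\beta{128}.\qquad\square$$

We apply Lemma A.2 twice. The first application bounds local packing numbers.

**Lemma A.3.** *Let $16\sqrt\epsilon\le\sigma\le1$ and $h_0\in\mathcal H$. Let $\mathcal B$ be a nonempty finite subset of a slice such that $\|\ell_h-\ell_{h_0}\|\le\sigma$ for all $h\in\mathcal B$, and $\|\ell_h-\ell_{h'}\|>\sigma/2$ for distinct $h,h'\in\mathcal B$. Then $\ln|\mathcal B|\le C\epsilon V/\sigma$.*

**Proof:** Put
$$\lambda=128\epsilon/\sigma,\qquad w(x,z)=(\lambda/\sigma)\,|\ell(x,z)-\ell_{h_0}(x)|.$$
Both are at most $1/2$. Let $h$ be uniform on $\mathcal B$. An *observation* is an entry $(x,h(x))$ with a fresh $x\sim Q$. A *thinned observation* is an observation that is kept with probability $w(x,h(x))$ and is otherwise made blank. Let $F_t$ consist of $t$ observations, let $\omega$ be a further thinned observation, and set $J_t=I(\omega;F_t)$. This sequence is nondecreasing.

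Let $\nu$ put mass $1-\lambda$ on the blank and mass $\lambda$ on the product of $Q$ with the uniform distribution on $Z$. For fixed $h$, put $w_h(x)=w(x,h(x))$ and $q=Qw_h\le\|w_h\|\le\lambda$. The relative entropy of the law of $\omega$ given $h$, with respect to $\nu$, is
$$\int w_h\ln\frac{|Z|w_h}\lambda\,dQ+(1-q)\ln\frac{1-q}{1-\lambda}\ \le\ \lambda\ln K+\frac{\|w_h\|^2}\lambda+2\lambda.$$
Consequently,
$$J_t\le I(\omega;h)\le\lambda(\ln K+3). \tag{7}$$

Suppose that $2K^t\le|\mathcal B|$. Let $\tilde h$ be a conditionally independent copy of $h$ given $F_t$. Any $t$ points divide $\mathcal B$ into at most $K^t$ agreement classes, so $\Pr[\tilde h=h]\le K^t/|\mathcal B|\le1/2$. If $\mu$ is the law of $\omega$ given $F_t$, then $p(x)\le1$, and
$$S:=G_+(\mu,h)+G_-(\mu,h)=\frac\lambda\sigma\,E\Big[\int|\ell_{\tilde h}-\ell_{h_0}|\,|\ell_{\tilde h}-\ell_h|\,dQ\ \Big|\ F_t,h\Big].$$
By Cauchy–Schwarz, $S\le2\lambda\sigma=256\epsilon$. By the symmetry between $h$ and $\tilde h$,
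$$ES\ge\frac\lambda\sigma E\langle\ell_{\tilde h}-\ell_{h_0},\ell_{\tilde h}-\ell_h\rangle=\frac\lambda{2\sigma}E\|\ell_{\tilde h}-\ell_h\|^2\ge\frac{\lambda\sigma}{16}=8\epsilon.$$
Thus $S\ge4\epsilon$ with probability at least $1/64$. On that event, $G(\mu,h)\ge2\epsilon\ge(1+4\eta)\epsilon$.

Apply Lemma A.2 with $F=F_t$, with $n$ further observations as $T$, and with $n$ further thinned observations as the $\omega_i$. By data processing, each term in (6) is at most $J_{t+2n}-J_t$. Hence
$$J_{t+2n}-J_t\ge\beta/(128n)\qquad\text{whenever }2K^t\le|\mathcal B|.$$
Let $R$ be the number of such $t$ in $\{0,2n,4n,\dots\}$. By (7), $R\le128n\lambda(\ln K+3)/\beta$. Also, $|\mathcal B|<2K^{2nR}$. Therefore $\ln|\mathcal B|\le\ln2+C\epsilon V/\sigma$, and (5) absorbs the first term. □

The second application controls deviations inside a small ball.

**Lemma A.4.** *There is $\zeta>0$, depending only on $\gamma$, with the following property. Let $\mathcal D$ be a subset of a slice, and let $h_0\in\mathcal D$. Suppose that $\phi_h:=\ell_h-\ell_{h_0}$ satisfies $\|\phi_h\|\le16\sqrt\epsilon$ for all $h\in\mathcal D$. Then, for $m\ge CV/\epsilon$,*
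$$Q^m\big[\exists\,h\in\mathcal D:\ |Q_m\phi_h|>(1+8\eta)\epsilon\big]\le2e^{-\zeta\epsilon m}.$$

**Proof:** Choose $\zeta$ so small that
$$12\zeta+32\sqrt{12\zeta}\le\eta,\qquad\sqrt{12\zeta}\le\sqrt{1+5\eta}-\sqrt{1+4\eta}. \tag{8}$$
By the symmetry between $\ell$ and $1-\ell$, it suffices to consider the event $B$ that $Q_m\phi_h>(1+8\eta)\epsilon$ for some $h\in\mathcal D$. Suppose that $Q^m(B)>e^{-\zeta\epsilon m}$. We show that this forces $m<CV/\epsilon$.

Draw $\vec x$ from $Q^m$ conditioned on $B$. Let $h$ be the first witness to $B$ in a fixed enumeration of $\mathcal D$. The law of $\vec x$ and the value of $h$ are invariant under permutations of the sample. Independently, draw $x_1',x_2',\dots$ from $Q$. Put
$$F_t=\big(x_i,h(x_i),x_i',h(x_i')\big)_{i\le t},\qquad \omega=(x_m,h(x_m)),\qquad t_*=\lfloor\zeta\epsilon m/\ln K\rfloor.$$
Then $t_*\le2\zeta\epsilon m\le m/2$. Fix $t\le t_*$.

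We first bound the bias in the unrevealed points. Conditioning on $B$ produces relative entropy less than $\zeta\epsilon m$ with respect to $Q^m$. Once the revealed points are given, the $2t$ revealed values carry at most $2t\ln K$ units of information. By the chain rule,
$$E\,\mathrm{KL}\big(\mathrm{law}(x_{t+1},\dots,x_m\mid F_t)\,\big\|\,Q^{m-t}\big)\le\zeta\epsilon m+2t\ln K\le3\zeta\epsilon m.$$
The unrevealed points therefore have a common conditional density $p$ with respect to $Q$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals, so
$$E\,\mathrm{KL}(pQ\|Q)\le6\zeta\epsilon. \tag{9}$$
In particular,
$$J_t:=I(\omega;F_t)\le I(x_m;F_t)+\ln K\le1+\ln K. \tag{10}$$
Let $\chi=\|\sqrt p-1\|$. Since $\chi^2\le\mathrm{KL}(pQ\|Q)$, inequality (9) shows that $\chi^2\le12\zeta\epsilon$ with probability at least $1/2$.

We next show that the gain is large for every such value of $F_t$. Let $\mu$ be the law of $\omega$ given $F_t$. By exchangeability and the definition of $B$,
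$$\int\big(\ell(x,z)-\ell_{h_0}(x)\big)\,d\mu=E\Big[\frac1{m-t}\sum_{i>t}\phi_h(x_i)\ \Big|\ F_t\Big]\ge(1+8\eta)\epsilon-\frac tm\ge(1+7\eta)\epsilon.$$
Let $h'$ be any member of $\mathcal D$. From $|p-1|\le(\sqrt p-1)^2+2|\sqrt p-1|$ and (8),
$$\int\phi_{h'}\,p\,dQ\le Q\phi_{h'}+\chi^2+2\chi\|\phi_{h'}\|\le2\eta\epsilon.$$
Let $\bar u(x)\in[0,1]$ be the conditional mean under $\mu$, given $x$, of $(\ell(x,z)-\ell_{h'}(x))_+$. Subtracting the last two inequalities gives $\int p\bar u\,dQ\ge(1+5\eta)\epsilon$. Now $G_+(\mu,h')=\int\min\{1,p\}\,\bar u\,dQ$, and $\sqrt p\le\min\{1,\sqrt p\}+|\sqrt p-1|$. The triangle inequality and (8) yield
$$\sqrt{G_+(\mu,h')}\ge\sqrt{(1+5\eta)\epsilon}-\chi\ge\sqrt{(1+4\eta)\epsilon}.$$

Whenever $t+n\le t_*$, Lemma A.2 thus applies with
$$F=F_t,\qquad\omega_i=(x_{t+i},h(x_{t+i})),\qquad T=(x'_{t+i},h(x'_{t+i}))_{i\le n}.$$
Interchanging $x_{t+i}$ and $x_m$ shows that the $i$th term in (6) is at most $J_{t+n}-J_t$. Hence $J_{t+n}-J_t\ge\beta/(128n)$. Summing over $t=0,n,2n,\dots$ and using (10), we obtain $\lfloor t_*/n\rfloor\le128n(1+\ln K)/\beta$. Therefore
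$$\frac{\zeta\epsilon m}{\ln K}<n+\frac{128n^2(1+\ln K)}\beta.$$
Since $\beta\le n$, this gives $m<CV/\epsilon$. □

We can now finish the proof of the theorem. Let $\sigma_j=2^{-j}$, and let $j_*$ be the least $j\ge0$ with $\sigma_j<16\sqrt\epsilon$. Then $2^{j_*}\le\epsilon^{-1/2}$.

We construct nested partitions of $\mathcal H$, using the distance $\|\ell_h-\ell_{h'}\|$. Each cell of level $j$ will lie within distance $\sigma_j$ of one of its members, called its center. At level $0$, take at most $2/(\eta\epsilon)$ slices, with arbitrary centers. To divide a cell of level $j<j_*$, choose a maximal subset with pairwise distances exceeding $\sigma_j/2$, and assign each member of the cell to a nearest element of this subset. By Lemma A.3 and (5), the number $M_j$ of cells of level $j$ satisfies
$$\ln(2M_j)\le C\epsilon V2^j. \tag{11}$$

For $M$ functions with $|\phi|\le1$ and $\|\phi\|\le\sigma$, Bernstein's inequality gives ([18, Chapter 2])
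$$E\max_\phi|(Q_m-Q)\phi|\le\sigma\sqrt{2\ln(2M)/m}+\ln(2M)/m.$$
Write the loss function of each center of level $j_*$ as that of its ancestor of level $0$, plus the successive differences between centers. By (11),
$$E\max_{\text{centers }h_0\text{ of level }j_*}|(Q_m-Q)\ell_{h_0}|\le\sum_{j=0}^{j_*}\Big(2\sigma_j\sqrt{\frac{2\ln(2M_j)}m}+\frac{\ln(2M_j)}m\Big)\le C\sqrt{\frac{\epsilon V}m}+\frac{CV}m.$$
Take $m\ge C(\gamma)V/\epsilon$ with $C(\gamma)$ sufficiently large. Then the right side is at most $\eta\epsilon$, and Lemma A.4 applies to every cell of level $j_*$. By (11) and (5), we also have $2M_{j_*}e^{-\zeta\epsilon m}\le\eta\epsilon$.

Finally, if $h$ lies in a cell of level $j_*$ with center $h_0$, then
$$|(Q_m-Q)\ell_h|\le|(Q_m-Q)\ell_{h_0}|+|Q_m(\ell_h-\ell_{h_0})|+\eta\epsilon.$$
The middle term never exceeds $1$. With probability at least $1-\eta\epsilon$, it is at most $(1+8\eta)\epsilon$ for all $h$. Thus $\Delta\le(1+11\eta)\epsilon=(1+\gamma)\epsilon$. □

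**Proof of Theorem 4.2** Let $b=\ln(1/\delta)$ and $N=\lfloor\epsilon k^2/(192b)\rfloor$. Then $N\ge k$ and $N\ge\epsilon k^2/(384b)$. Let $Z=\mathbb F_2^r$. The set $X$ consists of $N$ blocks, and block $j$ contains points of two kinds.

- *Scoring points* have the form $(j,a,p,u)$, where $1\le a,p\le r$ and $u\in\mathbb F_2$. The label is $(p,u)$, and $L(z,(p,u))=1[z_p\ne u]$.
- *Checking points* have the form $(j,v)$, where $v\in\mathbb F_2^r$. The label is $\bot$, and $L(z,\bot)=0$.

Let $Q$ spread mass $1/2$ uniformly over the points of each kind. For each sequence $W=(W_1,\dots,W_N)$ of $r\times r$ matrices over $\mathbb F_2$, the class $\mathcal H$ contains the hypothesis
$$h_W(j,a,p,u)=\text{row $a$ of }W_j,\qquad h_W(j,v)=W_jv.$$
Every $h_W$ has error $1/4$.

**(i):** Suppose that $|\mathrm{err}(g)-1/4|>\epsilon$. Call a triple $(j,a,p)$ *split* if $g(j,a,p,0)\ne g(j,a,p,1)$, and let $\varphi_j$ be the fraction of triples in block $j$ that are split. For an unsplit triple, exactly one of the two points incurs a loss. Hence $\sum_j\varphi_j>4\epsilon N$.

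Say that $(j,a,p,u)$ and $(j,v)$ *conflict* if $\langle g(j,a,p,u),v\rangle\ne g(j,v)_a$. No $h_W$ agrees with $g$ on a conflicting pair. For a split triple, half of the vectors $v$ have different inner products with the two values of $g$, and each such $v$ produces a conflict for one value of $u$. A random scoring point and a random checking point of block $j$ therefore conflict with probability at least $\varphi_j/4$.

First let the sample size be Poisson with mean $k/2$. The blocks are then independent. Each receives points of the two kinds independently, and at least one point of a given kind with probability $1-e^{-k/(4N)}\ge k/(8N)$. Thus there is no conflict with probability at most
$$\exp\Big(-\sum_j\frac{k^2\varphi_j}{256N^2}\Big)\le\exp\Big(-\frac{\epsilon k^2}{64N}\Big)\le e^{-3b}.$$
The Poisson sample has at most $k$ points with probability at least $1/2$, and adding points cannot remove a conflict. So $g$ agrees with some $h_W$ on $k$ points with probability at most $2e^{-3b}\le\delta$.

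**(ii):** Report $1/4$ if the hypothesis agrees with some $h_W$ on the sample, and report its empirical error otherwise. This rule is exact on $\mathcal H$. By the preceding bound and Hoeffding's inequality, it misestimates a fixed $g$ by more than $\epsilon$ with probability at most $2e^{-3b}+2e^{-2\epsilon^2k}\le\delta$.

**(iii):** There are $R=Nr^2$ triples. For each triple, let $\xi$ be the number of its sample points with $u=0$ minus the number with $u=1$. The entries of $W$ can be chosen separately, so
$$\max_Wf_{\rm emp}[\vec s,h_W]-\min_Wf_{\rm emp}[\vec s,h_W]=\frac1m\sum_{\text{triples}}|\xi|.$$
With $\nu=m/(2R)$, we have $E\xi^2=\nu$ and $E\xi^4\le\nu+3\nu^2$. Hölder's inequality gives $E|\xi|\ge\nu/\sqrt{1+3\nu}$. Since all true errors are equal,
$$\Delta\ge\frac R{2m}\cdot\frac\nu{\sqrt{1+3\nu}}\ge\frac18\min\Big\{1,\sqrt{R/m}\Big\}.$$
This exceeds $3\epsilon$ when $m<R/(576\epsilon^2)$, which proves (iii).

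For $K=2$, we may instead use Example 3.2 with the same $N$. If $|\mathrm{err}(g)-1/2|>\epsilon$, more than $2\epsilon N$ pairs are split. Both points of a pair appear in the Poisson sample with probability at least $(k/(8N))^2$. Hence (i) and (ii) follow as above, with $1/2$ in place of $1/4$. Part (iii) follows with $R=N$ and $\nu=m/N$. □

**Proof of Theorem 5.1** The quantity $k\rho_{\vec x(k)}(h,h')$ is nondecreasing in $k$. The inequality in (ii) therefore persists when $k$ is increased or $\tau$ is decreased.

**(iv) ⇒ (i):** This is immediate.

**(i) ⇒ (ii):** Put $\theta=\epsilon/3$. For large $k$, and for every $P$ and $g$, the following holds with probability at least $1-\delta$: all estimates on $\mathcal H\cup\{g\}$ are $\theta$-accurate, and hypotheses at empirical distance less than $\sigma(\theta,k)$ have estimates within $\theta$. The errors of such hypotheses then differ by at most $\epsilon$. Take $\tau=k\sigma(\theta,k)$.

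**(ii) ⇒ (iii):** Fix $\epsilon\le1/2$. Choose $k$ and $\tau$ from (ii) with $\delta=1/e$, arranging that $k\ge1/\epsilon$ and $D\tau\le\epsilon$. Choose a measurable map $q$ from $Z$ to a finite subset $Z_0$ such that $d(z,q(z))<\tau/k$ for all $z$. Let $\mathcal H_0=\{q\circ h:h\in\mathcal H\}$.

We have $|\ell_h-\ell_{q\circ h}|\le\epsilon$ everywhere. Also, if $q\circ h$ agrees with $g:X\to Z_0$ on the sample, then $\rho_{\vec x}(h,g)<\tau/k$. So $(P,\mathcal H_0)$ is $(k,2\epsilon,1/e)$-extensibly covered for every $P\in\mathcal P$. Theorem 4.1, with $\gamma=1$, gives $\Delta(m,P,\mathcal H_0)\le4\epsilon$ for all $m$ beyond a threshold that does not depend on $P$. For those $m$, $\Delta(m,P,\mathcal H)\le6\epsilon$.

**(iii) ⇒ (ii):** For $h,h'\in\mathcal H\cup\{g\}$,
$$|\mathrm{err}(h)-\mathrm{err}(h')|\le D\rho_{\vec x}(h,h')+2\sup_{h''\in\mathcal H\cup\{g\}}|(Q_k-Q)\ell_{h''}|.$$
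The supremum has expectation at most $\Delta(k,P,\mathcal H)+1/(2\sqrt k)$. Markov's inequality gives (ii).

**(ii) ⇒ (iv):** Every $h$ satisfies $\rho_{\vec x'}(h,a(h))<\tau_n/n$. By (ii),
$$\sup_{h\in\mathcal H\cup\{g\}}|\mathrm{err}(h)-\mathrm{err}(a(h))|\to0$$
in probability, uniformly in $P$ and $g$. Given $\vec x\,'$, the map $a$ takes at most $H(n)+1$ values on $\mathcal H\cup\{g\}$, and these are independent of $\vec s\,''$. Hoeffding's inequality and a union bound show that $f_{\rm ext}$ simultaneously estimates $\mathcal H\cup\{g\}$, uniformly in $P$ and $g$. This accuracy, together with (ii) and the triangle inequality, gives smoothness with $\sigma(\theta,m)=1/m^2$.

In the noise-free case, $Q_m\ell_h=f_{\rm emp}[\vec s,h]$. Since deviations are bounded by $1$, convergence in expectation and in probability are equivalent, which gives the last assertion. □
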